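# IMPROVING THE RECTANGULAR MOMENT BOUNDS FOR DEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

A random vector ξ takes its values in a finite $s$-dimensional grid, and its mixed moments are known up to a given order in each variable. We improve Prékopa's rectangular bounds for $E[f(\xi)]$ by correction terms computed from univariate moment problems. The new bounds hold for every distribution if the pure divided differences of $f$ of the first unknown orders are positive and dominate certain mixed ones. For the upper bound, sign conditions suffice. If the conditional distributions are log-Lipschitz in the conditioning variables, the error is at most an explicit multiple of the error of the sharp bound. For a class of entire functions this multiple tends to $s$, uniformly in the grid, as the orders grow at comparable rates. Finally, we determine the errors asymptotically for a positive continuous density rounded to a fine grid and a function whose successive derivatives are positive and comparable. There the new bounds are asymptotically sharp if one variable dominates, or if the highest mixed moments are left out, while the rectangular bounds can lose an arbitrarily large factor.

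*Key words and phrases.* Discrete moment problem, dependent random variables, one-sided approximation, Szegő's theorem.

## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$, $s\ge2$, take its values in $Z=Z_1\times\dots\times Z_s$, where the $Z_j$ are finite sets, scaled to lie in $[0,1]$. Suppose that the moments $\mu_\alpha=E[\xi^\alpha]$ are known for $0\le\alpha_j\le m_j$. Put $n_j=m_j+1$ and assume $m_j\ge1$, $|Z_j|>n_j$. The sharp bounds for $E[f(\xi)]$ are the optimum values of

$$\min(\max)\sum_{z\in Z}f(z)p_z \tag{1.1}$$

subject to

$$\sum_{z\in Z}z^\alpha p_z=\mu_\alpha\quad(0\le\alpha_j\le m_j),\qquad p_z\ge0 .$$

We treat both problems together, with $\sigma=1$ for minimization and $\sigma=-1$ for maximization. The optimum value is denoted by $V$ and its error by $\Delta=|E[f(\xi)]-V|$. If a polynomial $P$ has degree at most $m_j$ in each $z_j$ and $\sigma(f-P)\ge0$ on $Z$, then $\sigma E[P(\xi)]\le\sigma V$. By linear programming duality, equality holds for some such $P$. We call a bound *asymptotically sharp* if its error is $(1+o(1))\Delta$ as the orders grow.

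Prékopa (1993, Theorems 5.1 and 5.2) took for $P$ the Lagrange polynomial $L_If$ on a product $I$ of univariate dual feasible bases. He proved the required inequality for $s=2$, under conditions on the divided differences of $f$ and of its partial interpolants. This *rectangular bound* is sharp if the basis is primal feasible, which can be arranged for independent variables. For dependent variables his theorems do not say how far it is from $V$.

Further dual feasible bases, mainly for moments of bounded total order and additional marginal moments, were found by Prékopa (1998), Mádi-Nagy and Prékopa (2004) and Mádi-Nagy (2009). For $m_j=1$ and convex $f$, Frauendorfer (1988) gave the sharp upper bound in the dependent case. For high orders and dependent variables, we know of no published explicit bound that is proved to be asymptotically sharp.

In Section 3, under one of two conditions on the divided differences of $f$, we construct a bound $B$ that is at least as good as any prescribed rectangular bound. Our main result, Theorem 4.1, assumes in addition a regularity condition on the conditional distributions and states that

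$$\max_j\Phi_j\le\Delta\le|E[f(\xi)]-B|\le\kappa\sum_{j=1}^s\Phi_j. \tag{1.2}$$

Here $\Phi_j$ is the mean error of the sharp *univariate* bound for $\xi_j$ given the other variables. The constant $\kappa$ is explicit and does not involve the size of the grid. Corollary 4.2 gives conditions under which $\kappa\to1$. Since (1.2) compares $B$ with $V$, it compares $B$ with every bound based on the same moments. In Section 5 we find the exact asymptotic errors of $B$ and of the best rectangular bound, for rounded positive continuous densities and a narrower class of functions.

Weighting a distribution by a partition of unity is the idea behind the first order barycentric bounds of Frauendorfer (1992) and Edirisinghe and Ziemba (1994). Dokov and Morton (2002) used Bernstein polynomials to bound expectations of convex functions. Section 5 rests on Szegő's theory. For multivariate versions of that theory concerning orthogonal and Chebyshev polynomials, see Geronimo and Iliev (2022) and Alpan, Bayraktar and Levenberg (2025).

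## 2. Dual Feasible Bases and Lagrange Polynomials in One Variable

Consider a finite set of more than $n$ real points. For a subset $I$ of $n$ points, let $L_Ig$ be the Lagrange polynomial of $g$ on $I$, and let $\omega_I(x)=\prod_{u\in I}(x-u)$. Then

$$g(x)-L_Ig(x)=\omega_I(x)\,[x,I]g, \tag{2.1}$$

where $[x,I]g$ is a divided difference of order $n$, and the right side is read as $0$ for $x\in I$. Call $I$ *admissible* if $\sigma\omega_I\ge0$ at all the given points. These are the dual feasible bases of the univariate problem with objective $x^n$. We use the following known fact (Prékopa (1990); (1993, Sections 2 and 3)).

THEOREM 2.1 *For every nonnegative measure $\nu$ on the given points, some admissible set $I(\nu)$ carries a nonnegative measure $\nu^*$ with the same moments of orders $0,\dots,n-1$ as $\nu$.*

We call $I(\nu)$ *principal* for $\nu$. It is an optimal basis, and Prékopa's dual algorithm finds it from these moments.

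Let $g$ have nonnegative divided differences of order $n$. For admissible $I$, (2.1) gives

$$\int|g-L_Ig|\,d\nu=\sigma\int g\,d(\nu-\nu^*)+\int|g-L_Ig|\,d\nu^*,$$

and the last term vanishes for $I=I(\nu)$. Hence

$$\operatorname{err}(g,\nu):=\min_{I\text{ admissible}}\int|g-L_Ig|\,d\nu=\sigma\int g\,d(\nu-\nu^*), \tag{2.2}$$

and $I(\nu)$ attains the minimum for all such $g$ at once. By (2.1), $\operatorname{err}(g,\nu)$ is monotone and positively homogeneous both in $\nu$ and in the $n$th divided differences of $g$. The same computation shows that

$$\operatorname{err}(x^n,\nu)\le\int|\omega|\,d\nu \tag{2.3}$$

for every monic polynomial $\omega$ of degree $n$ with $\sigma\omega\ge0$ at the given points.

## 3. Bounds for $E[f(\xi)]$

Fix integers $r\ge0$ and $d\ge1$ with $r+d\le\min_jm_j$. When an index $j$ is under discussion we write $z=(x,y)$ and $\xi=(\xi_j,Y_j)$, where $x=z_j$ and $y$ collects the other variables. For vectors, $|\cdot|$ is the $\ell^1$ norm.

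Let $D_j$ denote a divided difference of order $n_j$ in $z_j$. It is taken at arbitrary grid points, the same ones throughout a formula. Let $c_j$ be the least value of $D_jf$, and let $M(\alpha)$ be the largest absolute value of a divided difference of $f$ of order $\alpha$. With unit vectors $\mathbf e_i$, put

$$\delta_j'=\sum_S M\Big(n_j\mathbf e_j+(r+1)\sum_{i\in S}\mathbf e_i\Big),\qquad \delta_j''=\sum_S M\Big(n_j\mathbf e_j+\sum_{i\in S}n_i\mathbf e_i\Big),$$

where $S$ runs through the nonempty sets of indices other than $j$. Let $\delta_j=\delta_j'+\delta_j''$.

**Conditions on $f$.** We assume that every $c_j$ is positive and that one of the following holds.

(C1) $2\delta_j\le c_j$ for every $j$.

(C2) $\sigma=-1$, and the divided differences of $f$ of order $\alpha$ are nonnegative whenever $\alpha_i\le n_i$ for all $i$, with equality for at least one $i$.

Let $\Pi_i$ be interpolation in $z_i$ at the $r+1$ smallest points of $Z_i$, and let $f_j=\big(\prod_{i\ne j}\Pi_i\big)f$. Define

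$$g_j=f_j-\delta_jz_j^{n_j}\ \text{ if (C1) is used},\qquad g_j=f_j\ \text{ if (C2) is used},\qquad g_0=f-\sum_{j=1}^sg_j.$$

For $j\ge1$, the function $g_j$ is a polynomial of degree at most $r$ in each variable other than $z_j$. Given admissible sets $I_j\subset Z_j$ of $n_j$ points, let $L_{I_j}$ act on $z_j$, and put $L_I=\prod_jL_{I_j}$ and $\omega_j=\omega_{I_j}(z_j)$.

LEMMA 3.1 *On $Z$ we have*

$$0\le D_jg_j\le D_jf,\qquad 0\le\sigma(g_0-L_Ig_0)\le2\sum_j\delta_j|\omega_j|. \tag{3.1}$$

PROOF All node polynomials are bounded by 1 in absolute value on $[0,1]$. Therefore (2.1) and the identity

$$f-f_j=\sum_{\emptyset\ne S\not\ni j}(-1)^{|S|+1}\prod_{i\in S}(1-\Pi_i)f$$

give $|D_j(f-f_j)|\le\delta_j'$.

Put $f_0=f-\sum_jf_j$, $R_j=1-L_{I_j}$ and $R_S=\prod_{j\in S}R_j$. Since $R_jf_i=0$ for $1\le i\ne j$,

$$f_0-L_If_0=\sum_jR_j(f-f_j)+\sum_{|S|\ge2}(-1)^{|S|+1}R_Sf. \tag{3.2}$$

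By (2.1), the two sums are bounded in absolute value by $\sum\delta_j'|\omega_j|$ and $\sum\delta_j''|\omega_j|$, respectively.

Under (C1) we have $D_jf-2\delta_j\le D_jg_j\le D_jf$ and

$$\sigma(g_0-L_Ig_0)=\sigma(f_0-L_If_0)+\sum_j\delta_j|\omega_j|.$$

This proves (3.1).

Under (C2), note that Newton polynomials formed from the smallest points of $Z_i$ are nonnegative on $Z_i$. Newton's formula gives $D_jf_j\ge0$. Applied together with (2.1) to

$$f-f_j=\sum_{i\ne j}\Big(\prod_{l<i,\ l\ne j}\Pi_l\Big)(1-\Pi_i)f,$$

it also gives $D_j(f-f_j)\ge0$. Since $\omega_j\le0$, every term in (3.2) is nonpositive. As $g_0=f_0$, (3.1) follows. □

For $t\in\{0,\dots,d\}^{s-1}$ consider the Bernstein polynomials

$$\varphi_t(y)=\prod_i\binom d{t_i}y_i^{t_i}(1-y_i)^{d-t_i}.$$

They are nonnegative on the cube and their sum is 1.

THEOREM 3.2 *Let $f$ satisfy the conditions above. Take any admissible sets $I_j,J_{jt}\subset Z_j$ of $n_j$ points, and put*

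$$b_{jt}=\sigma E\big[\varphi_t(Y_j)\,(L_{J_{jt}}g_j-L_{I_j}g_j)(\xi)\big],\qquad B=E[L_If(\xi)]+\sigma\sum_{j,t}\max(b_{jt},0).$$

*Then $B$ depends on the distribution only through the known moments, and*

$$\sigma E[L_If(\xi)]\le\sigma B\le\sigma V\le\sigma E[f(\xi)]. \tag{3.3}$$

*Moreover,*

$$|E[f(\xi)]-B|\le2\sum_j\delta_jE|\omega_{I_j}(\xi_j)|+\sum_{j,t}E\big[\varphi_t(Y_j)\,|f-L_{J_{jt}}f|(\xi)\big]. \tag{3.4}$$

PROOF The polynomial in $b_{jt}$ has degree at most $m_j$ in $z_j$ and at most $r+d$ in each other variable, so its expectation is known. Let $J'_{jt}=J_{jt}$ if $b_{jt}>0$, and $J'_{jt}=I_j$ otherwise. Then $B=E[P(\xi)]$, where

$$P=L_If+\sum_{j,t}\varphi_t\,(L_{J'_{jt}}g_j-L_{I_j}g_j). \tag{3.5}$$

Since $L_Ig_j=L_{I_j}g_j$ and $\sum_t\varphi_t=1$,

$$f-P=(g_0-L_Ig_0)+\sum_{j,t}\varphi_t\,(g_j-L_{J'_{jt}}g_j).$$

By (2.1) and (3.1), every term on the right becomes nonnegative when multiplied by $\sigma$. This proves (3.3). Replacing $J'_{jt}$ by $J_{jt}$ cannot decrease the expectation of $\sigma(f-P)$. Finally, $|g_j-L_{J_{jt}}g_j|\le|f-L_{J_{jt}}f|$ by (3.1), which gives (3.4). □

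NUMERICAL EXAMPLE Let $s=2$, $Z_1=Z_2=\{0,\frac13,\frac23,1\}$, $m_1=m_2=2$ and $f=z_1^3+z_2^3$. Take the moments of the uniform distribution on the diagonal. They force $\xi_1=\xi_2$, so the sharp lower bound is $2\mu_{21}=2/3$.

With $r=0$ and $d=2$ we have $\delta_j=0$. The admissible sets are $\{0,\frac23,1\}$ and $\{0,\frac13,\frac23\}$. The first gives the best rectangular bound, $2/3-1/27$. Using the second for the weights $(1-y)^2$ and $2y(1-y)$, we obtain $B=2/3-1/243$.

## 4. Comparison with the Sharp Bounds

From now on $I_j$ is principal for the distribution of $\xi_j$, and $J_{jt}$ is principal for the measure $x\mapsto E[\varphi_t(Y_j);\,\xi_j=x]$. The moments of these measures up to order $m_j$ are known. Thus all the sets are found by the univariate algorithm, and they do not depend on $f$.

Let $\nu_{j,y}$ be the conditional distribution of $\xi_j$ given $Y_j=y$. Put

$$\varepsilon_j(y)=\operatorname{err}(f(\cdot,y),\nu_{j,y}),\qquad\Phi_j=E[\varepsilon_j(Y_j)].$$

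**Condition on the distribution.** There are $\eta,\lambda\ge0$ such that, for every $j$ and all $y,y'$ in the support of $Y_j$,

$$\nu_{j,y}\le e^{\eta+\lambda|y-y'|}\,\nu_{j,y'}. \tag{4.1}$$

For instance, (4.1) holds with $\eta=0$ if $P\{\xi=z\}=e^{\psi(z)}\prod_jw_j(z_j)$, where the weights $w_j\ge0$ are arbitrary and $\psi$ has Lipschitz constant $\lambda/2$. The condition is needed only for the accuracy of $B$, not for its validity.

THEOREM 4.1 *Let $f$ satisfy the conditions of Section 3, and let (4.1) hold. Put*

$$A=\max_j\frac{M(n_j\mathbf e_j)}{c_j},\qquad\delta=\max_j\frac{\delta_j}{c_j},\qquad H=e^{\eta+\lambda(s-1)},$$

$$\kappa=2\delta H+\inf_{q\ge1}\,(2^{s-1}AH)^{1/q}\exp\Big(2\eta+\frac{2(s-1)\lambda^2q}{d}\Big).$$

*Then*

$$\max_j\Phi_j\le\Delta\le|E[f(\xi)]-B|\le\kappa\sum_j\Phi_j\le s\kappa\Delta .$$

PROOF Fix $j$ and omit it from $Y_j$, $\nu_{j,y}$, $\varepsilon_j$ and $J_{jt}$. Keep the distribution of $Y$ and replace each $\nu_y$ by $\nu_y^*$. This preserves all the known moments. By (2.2) it lowers $\sigma E[f(\xi)]$ by $\Phi_j$. Hence $\Phi_j\le\Delta$. In view of Theorem 3.2, it remains to estimate the right side of (3.4).

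The distribution of $\xi_j$ is at most $H\nu_y$ for every $y$. By the monotonicity of err,

$$E|\omega_{I_j}(\xi_j)|\le H\varepsilon(y)/c_j,\qquad \varepsilon(y')\le AH\varepsilon(y)$$

for all $y,y'$. Averaging over $y$ gives

$$2\delta_jE|\omega_{I_j}(\xi_j)|\le2\delta H\Phi_j,\qquad\max\varepsilon\le AH\Phi_j. \tag{4.2}$$

This settles the first sum in (3.4).

For the second sum, introduce a random index $T$ with $P\{T=t\mid\xi\}=\varphi_t(Y)$. Given $T$, let $Y'$ be a conditionally independent copy of $Y$. The set $J_t$ is principal for

$$\bar\nu_t=E[\nu_{Y'}\mid T=t].$$

Put $\rho(y,y')=e^{\eta+\lambda|y-y'|}$ and $\bar\rho=\bar\rho(y,t)=E[\rho(y,Y')\mid T=t]$. By (4.1) and Jensen's inequality for $1/\rho$,

$$\nu_y/\bar\rho\le\bar\nu_t\le\bar\rho\,\nu_y.$$

A principal set is optimal in (2.2) for every function with nonnegative divided differences of order $n_j$, in particular for $f(\cdot,y)$. Therefore

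$$\int|f-L_{J_t}f|(x,y)\,d\nu_y(x)\le\bar\rho\operatorname{err}(f(\cdot,y),\bar\nu_t)\le\bar\rho^{\,2}\varepsilon(y).$$

Averaging over $(Y,T)$ and using Jensen's inequality, we obtain

$$\sum_tE\big[\varphi_t(Y)|f-L_{J_t}f|(\xi)\big]\le e^{2\eta}E\big[\varepsilon(Y)e^{2\lambda|Y-Y'|}\big]. \tag{4.3}$$

If $\Phi_j=0$, the right side vanishes. Otherwise apply Jensen's inequality under the probability density $\varepsilon(Y)/\Phi_j$, which is at most $AH$ by (4.2). For $q\ge1$ this gives

$$E\big[\varepsilon(Y)e^{2\lambda|Y-Y'|}\big]\le\Phi_j\big(AH\,E[e^{2q\lambda|Y-Y'|}]\big)^{1/q}. \tag{4.4}$$

Given $Y$, the components of $T$ are independent binomial variables. Hoeffding's (1963) lemma bounds the conditional expectation of $e^{u(T/d-Y)_i}$ by $e^{u^2/(8d)}$ for every real $u$. The pairs $(Y,T)$ and $(Y',T)$ have the same distribution. So the triangle and Cauchy–Schwarz inequalities, with $e^{|v|}\le e^v+e^{-v}$, give

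$$E[e^{2q\lambda|Y-Y'|}]\le E[e^{4q\lambda|Y-T/d|}]\le2^{s-1}e^{2(s-1)q^2\lambda^2/d}. \tag{4.5}$$

Insert (4.2)–(4.5) in (3.4) and sum over $j$. □

COROLLARY 4.2 *Let $f$ be smooth on $[0,1]^s$, and suppose that*

$$0<\partial_i\partial^\alpha f\le\gamma_{|\alpha|}\,\partial^\alpha f\quad\text{for all } i,\alpha, \tag{4.6}$$

*where $\gamma_k>0$ is nondecreasing and $\gamma_k=o(k)$. Let $m=\min m_j\to\infty$, $\max m_j=O(m)$ and $r=d=\lfloor m/4\rfloor$. The grid and the distribution may vary with $m$, subject to (4.1) with fixed $\eta,\lambda$. Then (C1) holds for large $m$, $\delta\to0$, and $\kappa\to e^{2\eta}$.*

*In particular, if $\eta=0$, the error of $B$ is at most $(s+o(1))\Delta$. If also $\Phi_j=o(\Phi_1)$ for $j\ne1$, then $B$ is asymptotically sharp.*

PROOF A divided difference of order $\alpha$ is an average of $\partial^\alpha f/\alpha!$. Put $\gamma=\gamma_{n_1+\dots+n_s}=o(m)$. By (4.6), $\log\partial_j^{n_j}f$ varies by at most $s\gamma$ on the cube, so $\log A=o(m)$. Each term of $\delta_j/c_j$ is at most

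$$e^{s\gamma}\prod_{i\in S}\frac{\gamma^{\beta_i}}{\beta_i!}\le e^{s\gamma}\prod_{i\in S}\Big(\frac{e\gamma}{\beta_i}\Big)^{\beta_i},$$

where $\beta_i\in\{r+1,n_i\}$ exceeds $m/4$. Thus $\delta\to0$. Now take $q=\sqrt{d(1+\log A)}$. □

REMARK Suppose that the orders, the sets $Z_j$ and the marginal distributions are all equal, and that (4.1) holds with $\eta=0$ and fixed $\lambda$. Let $f(z)=e^{a\cdot z}$ with $a_1>a_j>0$ for $j\ne1$. The monotonicity of err gives $\Phi_j=O((a_j/a_1)^m)\Phi_1$. So both new bounds for this value of the moment generating function are asymptotically sharp, whatever the grid and the common marginal are.

## 5. Exact Asymptotics on Fine Grids

In this section $m_j=m$, $n=m+1\to\infty$ and $r=d=\lfloor m/4\rfloor$. Let $X$ have a fixed continuous positive density $p$ on $[0,1]^s$. For each $m$ and $j$, divide $[0,1]$ into nondegenerate intervals of length at most $h=o(m^{-2})$, each containing exactly one point of $Z_j$. Let $\xi$ be obtained by rounding $X$ to these points. By the uniform continuity of $\log p$, for every $\eta>0$ there is a $\lambda$ such that (4.1) holds for all large $m$.

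Let $F$ be a polynomial of degree at most $n$ in each variable, and let $\bar F$ be $F$ composed with the rounding. Write $\|\cdot\|$ for the $L^1$ norm on the cube. Hille, Szegő and Tamarkin (1937) proved that $\int_0^1|Q'|\le Cn^2\int_0^1|Q|$ for polynomials $Q$ of degree at most $n$. Hence rounding $z_j$ changes $F$ by at most $h\|\partial_jF\|\le Chn^2\|F\|$ in norm. The result is still a polynomial in the remaining variables, so

$$\|\bar F-F\|\le\big((1+Chn^2)^s-1\big)\|F\|=o(\|F\|). \tag{5.1}$$

We use the substitution $z_j=(1+\cos\theta_j)/2$, $\zeta_j=e^{i\theta_j}$, and the geometric mean

$$G[w]=\exp\Big(\frac1\pi\int_0^1\frac{\log w(x)}{\sqrt{x(1-x)}}\,dx\Big).$$

The first lemma also holds for $s=1$.

LEMMA 5.1 *Let $k\to\infty$ with $k\le m/2$, and let $\tau>0$ depend on $m$. Let $F=F_m$ be a polynomial, nonnegative on $Z$, whose monomials satisfy $\alpha_j\le n$ and $\alpha_i+\alpha_j\le2m-k$ for $i\ne j$. Suppose that the coefficient of $z_j^n$ in $F$ is $\sigma4^n(v_j(y)+o(\tau))$ uniformly in $y$, where $v_j$ is continuous and $0\le v_j\le\tau$. Then*

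$$E[F(\xi)]\ge\frac\pi2\sum_j\int v_j(y)\,G[p(\cdot,y)]\,dy-o(\tau).$$

PROOF Passing to subsequences, we may assume that $E[F(\xi)]=\int\bar Fp=O(\tau)$. Since $\bar F\ge0$, (5.1) gives

$$\|F\|=O(\tau),\qquad\|F^-\|=o(\tau),\qquad E[F(\xi)]=\int Fp+o(\tau),$$

where $F^-$ is the negative part. Let $\langle\cdot\rangle$ denote the mean over the torus, and put

$$U=F\prod_j\sin^2\theta_j,\qquad W=(\pi/2)^s\,p\Big/\prod_j|\sin\theta_j| .$$

Then $\int Fp=\langle UW\rangle$, $\langle|U|\rangle=O(\tau)$ and $\langle U^-\rangle=o(\tau)$. Fix a smooth function $w$ on the torus with $0<w\le W$. Since $\langle U^-W\rangle=\int F^-p=o(\tau)$,

$$E[F(\xi)]\ge\langle Uw\rangle-o(\tau). \tag{5.2}$$

For each $j$, expand $\log w=\sum_la_{jl}\zeta_j^l$, with coefficients depending on the other angles, and form

$$\psi_j=\exp\Big(a_{j0}+2\sum_{l>0}a_{jl}\zeta_j^l\Big).$$

This is the square of the Szegő function of $w$ in $\theta_j$. It is smooth and has modulus $w$. In $\theta_j$ it has only nonnegative frequencies, and its constant term is $e^{a_{j0}}$.

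Put $N=n+2$, and fix a Fejér kernel $K(\zeta)=\sum_{|l|<L}(1-|l|/L)\zeta^l$. The function

$$\Psi=w\prod_jK(\sigma\zeta_j^N\psi_j/w)$$

is nonnegative and bounded independently of $m$. Hence $\langle U\Psi\rangle\ge-o(\tau)$. Expand $\langle U\Psi\rangle$ into terms indexed by $\mathbf l\in\mathbb Z^s$. The term $\mathbf l=0$ is $\langle Uw\rangle$.

The frequencies of $U$ satisfy $|\alpha_j|\le N$ and $|\alpha_i|+|\alpha_j|\le2N-k$. So if $|\mathbf l|\ge2$, then $U\zeta^{N\mathbf l}$ has no frequency of norm less than $k$. It is integrated against a fixed smooth function, which may therefore be replaced by the tail of its Fourier series. Such a term is $o(\tau)$.

The coefficient of $\zeta_j^{-N}$ in $U$ is $-\frac\sigma4(v_j+o(\tau))\prod_{i\ne j}\sin^2\theta_i$. In the term $\mathbf l=\mathbf e_j$ only this coefficient and the constant term of $\psi_j$ contribute, and the term $-\mathbf e_j$ is its complex conjugate. Collecting the terms, we find

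$$\langle Uw\rangle\ge\frac12\Big(1-\frac1L\Big)\sum_j\Big\langle v_j\,e^{a_{j0}}\prod_{i\ne j}\sin^2\theta_i\Big\rangle-o(\tau). \tag{5.3}$$

Now let $L\to\infty$, and let $w$ increase to the lower semicontinuous function $W$. The geometric mean of $|\sin\theta|$ is $1/2$. By monotone convergence, $e^{a_{j0}}\prod_{i\ne j}\sin^2\theta_i$ tends in $L^1$ to

$$\pi\,G[p(\cdot,y)]\prod_{i\ne j}\frac\pi2|\sin\theta_i|.$$

Since $0\le v_j\le\tau$, (5.2) and (5.3) prove the lemma. □

LEMMA 5.2 *Let $\nu$ be the rounding of a measure $w(x)\,dx$ on $[0,1]$. Then*

$$\operatorname{err}(x^n,\nu)\sim\frac\pi2\,4^{-n}G[w],$$

*uniformly for $w$ in any equicontinuous family bounded above and below by positive constants.*

PROOF By monotonicity, homogeneity and the Arzelà–Ascoli theorem, it suffices to treat a single probability density $w$. The lower estimate is Lemma 5.1 with $s=1$, $F=\sigma\omega_{I(\nu)}$ and $\tau=4^{-n}$.

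For the upper estimate, choose $a,b\in\{0,1\}$ with $(-1)^b=\sigma$ and $n-a-b=2l$. Put $\tilde w=x^a(1-x)^bw$. Szegő's theorem (1975, Theorem 12.7.1), transferred to $[0,1]$, states that when $G[\tilde w]>0$ the monic orthogonal polynomials satisfy

$$\int_0^1Q_l^2\,\tilde w\,dx\sim\frac\pi2\,16^{-l}G[\tilde w].$$

Here $G[\tilde w]=4^{-a-b}G[w]$. Apply (2.3) and (5.1) to $x^a(x-1)^bQ_l^2$. □

We now assume that $f$ is smooth and that, for some constant $\gamma$,

$$0<\gamma^{-1}\partial^\alpha f\le\partial_i\partial^\alpha f\le\gamma\,\partial^\alpha f\quad\text{on }[0,1]^s,\text{ for all } i,\alpha. \tag{5.4}$$

This includes finite positive combinations of exponentials $e^{a\cdot z}$ with all $a_j>0$. Put

$$u_j(y)=\frac{\partial_j^nf(\frac12,y)}{4^n\,n!},$$

$$\Gamma_j=\frac\pi2\int u_j(y)\,G[p(\cdot,y)]\,dy,\qquad\Gamma_j^*=\frac\pi2\,G\Big[\int u_j(y)\,p(\cdot,y)\,dy\Big].$$

Let $\Delta_{\rm rect}$ be the error of the best rectangular bound. Let $\Delta_k$ be the error of the sharp bound after deleting from (1.1) the constraints with $\alpha_i+\alpha_j>2m-k$ for some $i\ne j$. For $s=2$ and $k\le m$, only $k(k+1)/2$ of the $(m+1)^2$ constraints are deleted.

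THEOREM 5.3 *Under the assumptions of this section, the following hold for both lower and upper bounds.*

(a) *We have $|E[f(\xi)]-B|\sim\sum_j\Gamma_j$. If $\Gamma_j=o(\Gamma_1)$ for $j\ne1$, then $\Delta\sim\Gamma_1$ and $B$ is asymptotically sharp.*

(b) *If $k\to\infty$, however slowly, and $k\le m/2$, then $\Delta_k\sim\sum_j\Gamma_j$. A change of size $o(\Delta_k)$ turns $B$ into a bound that uses only the remaining moments and is asymptotically sharp for them.*

(c) *We have $\Delta_{\rm rect}\sim\sum_j\Gamma_j^*$. If no component of $X$ is independent of the vector of the others, then*

$$\liminf\frac{\Delta_{\rm rect}}{|E[f(\xi)]-B|}>1 .$$

PROOF Put $\tau_j=\max u_j$ and $\tau=\max_j\tau_j$. By (5.4), every $\log\partial^\alpha f$ is $\gamma$-Lipschitz. Thus $\partial_j^nf/(4^nn!)$, $\Gamma_j$ and $\Gamma_j^*$ lie between positive constant multiples of $\tau_j$, and the functions $u_j/\tau_j$ are equicontinuous. Also $\tau\ge C^{-n}/n!$ and $\partial^\alpha f\le C\gamma^{|\alpha|}$, whence

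$$\sum_{|\alpha|>3m/2}\frac{\max\partial^\alpha f}{\alpha!}=o(\tau). \tag{5.5}$$

For a smooth function $g$ on $[0,1]$, Rodrigues' formula for the Chebyshev polynomials shows that the coefficient of $\zeta^{\pm l}$ in $g$ is

$$E[g^{(l)}(\beta_l)]\big/(4^l\,l!), \tag{5.6}$$

where $\beta_l$ has the beta distribution with both parameters $l+\frac12$. Since $\beta_n\to\frac12$ in probability, the coefficient of $\zeta_j^{\pm n}$ in $f$ is $u_j+o(\tau_j)$. The higher coefficients have sum $O(\tau_j/n)$. Hence, uniformly,

$$f(x,y)=4^nu_j(y)x^n+(\text{a polynomial of degree at most } m\text{ in }x)+o(\tau_j).$$

By the last expression in (2.2),

$$\varepsilon_j(y)=4^nu_j(y)\operatorname{err}(x^n,\nu_{j,y})+o(\tau_j).$$

Up to a uniform factor $1+o(1)$, the measure $P\{Y_j=y\}\nu_{j,y}$ is the rounding of $p(x,y)\,dx$ times the volume of the cell of $y$. Lemma 5.2 and summation over the cells give $\Phi_j\sim\Gamma_j$. Theorem 4.1 and Corollary 4.2, with $\eta$ arbitrarily small, now yield

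$$\max_j\Gamma_j-o(\tau)\le\Delta\le|E[f(\xi)]-B|\le\sum_j\Gamma_j+o(\tau). \tag{5.7}$$

*Parts (a) and (b).* Let $k$ be as in (b). The correction terms in (3.5) use only remaining moments, because $r+d\le m/2$. Remove the terms of total degree above $3m/2$ from the Newton form of $L_If$, and subtract $\sigma$ times the constant (5.5). The inequality $\sigma(f-P)\ge0$ is preserved, and only remaining moments are now needed. Therefore

$$\Delta_k\le|E[f(\xi)]-B|+o(\tau). \tag{5.8}$$

Conversely, let $\tilde f$ be the part of the Fourier series of $f$ with $\max|\alpha_j|\le n$ and $|\alpha|\le3m/2$. It is a polynomial in $z$. Apply (5.6) in every variable. For $\alpha\ge0$ with $\alpha_j>n$, the coefficient of $\zeta^\alpha$ in $f$ is at most

$$C\tau_j\,\frac{n!\,\gamma^{|\alpha|-n}}{\alpha!}.$$

These bounds have sum $O(\tau_j/n)$. Together with (5.5), this gives $f-\tilde f=o(\tau)$ uniformly.

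By duality there is a polynomial $\tilde P$, involving only remaining moments, such that $F=\sigma(\tilde f-\tilde P)\ge0$ on $Z$ and $E[F(\xi)]=\Delta_k+o(\tau)$. Lemma 5.1 applies with $v_j=u_j$ and gives $\Delta_k\ge\sum_j\Gamma_j-o(\tau)$. With (5.7) and (5.8), this proves (a) and (b).

*Part (c).* As in the proof of Lemma 3.1, $f-L_If$ differs from $\sum_jR_jf$ by at most

$$\sum_j\delta_j''|\omega_j|\le\delta\sum_j|R_jf|.$$

All the $R_jf$ have the same sign, and $\delta\to0$. Hence

$$\Delta_{\rm rect}\sim\sum_j\min_{I_j}E|R_jf(\xi)|.$$

We compare $E|R_jf(\xi)|$ with $4^nE[u_j(Y_j)|\omega_{I_j}(\xi_j)|]$. Both lie between positive constant multiples of $4^n\tau_jE|\omega_{I_j}(\xi_j)|$. By Lemma 5.2 and (5.1), a set minimizing either one satisfies $\|\omega_{I_j}\|=O(4^{-n})$.

The coefficient of $\zeta^{n+1}$ in $\omega_{I_j}\sin^2\theta$ is $4^{-n}\sum_{u\in I_j}(u-\frac12)$, and its modulus is at most $\|\omega_{I_j}\|$. So the mean of such a set is $\frac12+O(1/n)$. By the Hermite–Genocchi formula, $[x,I_j]f(\cdot,y)$ is the average of $\partial_j^nf(\cdot,y)/n!$ at a convex combination of the $n+1$ nodes with uniformly distributed weights. This combination has mean $\frac12+O(1/n)$ and variance $O(1/n)$. Hence $[x,I_j]f(\cdot,y)\sim4^nu_j(y)$ uniformly.

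The two minima are therefore asymptotically equal. By Lemma 5.2 the second is asymptotic to $\Gamma_j^*$, which proves the formula for $\Delta_{\rm rect}$.

Finally, let $p_j$ be the density of $X_j$. The inequality between the geometric and arithmetic means gives

$$\int G[p(\cdot,y)/p_j]\,dy\le1,$$

with equality only if $p(x,y)/p_j(x)$ does not depend on $x$. Under our hypothesis, the constants $\chi_j=G[p_j]-\int G[p(\cdot,y)]\,dy$ are thus positive. Write $u_j=\min u_j+(u_j-\min u_j)$ and use the superadditivity of $G$. This gives $\Gamma_j^*-\Gamma_j\ge\frac\pi2\chi_j\min u_j$, which completes the proof. □

REMARK The factor lost by the rectangular bounds can be arbitrarily large. Let $s=2$, and let $p$ be proportional to $\exp(b(2z_1-1)(2z_2-1))$. Then $G[p(\cdot,y)]$ equals the normalizing constant for every $y$, and

$$\frac{\Gamma_j^*}{\Gamma_j}\ge e^{-\gamma}\,G\Big[\frac{\sinh b(2x-1)}{b(2x-1)}\Big].$$

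The right side tends to infinity with $b$.

REMARK One case remains unsettled. Suppose that several $\Gamma_j$ are of the leading order and that all the moments in (1.1) are kept. Then (5.7) places $\Delta$ asymptotically between $\max_j\Gamma_j$ and $\sum_j\Gamma_j$, so the error of $B$ is at most $(s+o(1))\Delta$. We have not determined the exact constant in this case.
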